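# A Finite-Sample Wilks Inequality for Penalized Generalized Empirical Likelihood under a Support Constraint: Application to POS-Tagging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We calibrate ridge-penalized generalized empirical likelihood (GEL) for every sample size, dimension and positive penalty. The observations are independent and the estimating function $g$ is centered. The Lagrange multiplier is restricted by the one-sided constraint $\lambda^\top g\le c$ on the whole sample space. For $c\le1$, the $\chi^2$ statistic divided by $1+2c/(1-t)$ satisfies, as an inequality, the Laplace transform identity at $t/2$ of a Gaussian quadratic form with the *observed* spectrum. Other divergences require one more observable factor. No symmetry, second moment or covariance concentration is used. The constraint cannot be dropped, and the constant $1+2c$ obtained as $t\to0$ is optimal. A second inequality holds for every $c$, and its leading constant approaches one when the observed leverages are small. We deduce conservative finite-sample confidence regions for sparse textual features and for possibly misspecified MaxEnt taggers.

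## 1 Introduction

### 1.1 Some references on the calibration of empirical likelihood

The confidence regions of Owen (1990) [23] are calibrated by a $\chi^2$ limit. Growing dimensions were treated by Hjort, McKeague and Van Keilegom (2009) [13] and by Chen, Peng and Qin (2009) [9]. Shen and Xu (2026) [25] nearly reach dimension $n^{2/3}$ for sub-Gaussian data. Penalized versions were studied by Bartolucci (2007) [5] and by Lahiri and Mukhopadhyay (2012) [19].

Issouani, Bertail, Dumont and Zetlaoui (2025) [16] penalize the dual GEL criterion. They propose a normal calibration built on two effective dimensions of the empirical covariance matrix. Their application involves a large dictionary of mostly rare binary features, for which that matrix is a poor estimator. Proposition 2.1 below shows that the normal calibration can then reject a true hypothesis with probability tending to one. This raises the question of whether the observed effective dimensions can calibrate the statistic without any approximation.

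Several finite-sample results bear on this question.

(i) **Symmetry or moment conditions.** Pinelis (1994) [24] bounds the tail of Hotelling's statistic by a multiple of a $\chi^2$ tail under symmetry. Bertail, Gautherat and Harari-Kermadec (2008, 2015) [6, 7] treat asymmetric laws and some divergences, with bounds involving higher moments. Issouani, Bertail and Gautherat (2024) [17], the work closest to ours, treat the regularized Hotelling statistic under symmetry or under moment assumptions.

(ii) **Mixtures of supermartingales.** This method gives bounds involving $\log\det(I+S_n^2/\rho)$, where $S_n^2$ is a second moment matrix and $\rho$ the penalty. See de la Peña, Klass and Lai (2004) [11], Abbasi-Yadkori, Pál and Szepesvári (2011) [1], and Chugg and Ramdas (2025) [10]. These bounds are uniform in time, but they diverge as $\rho\to0$.

(iii) **Localization.** Bartlett, Bousquet and Mendelson (2005) [4] obtain bounds in terms of observed eigenvalues for classes bounded on both sides, with large numerical constants.

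(iv) **Special models.** Agrawal (2020) [2] bounds the Laplace transform of the multinomial likelihood ratio statistic by that of a $\chi^2$ law with twice Wilks' degrees of freedom. For a nonnegative scalar mean, the one-sided empirical likelihood ratio is a valid p-value; see Zhu and Duchi (2026) [26] and the references therein. Efficient intervals for a bounded scalar mean are studied by Ming et al. (2026) [22] and by Martinez-Taboada and Ramdas (2026) [21].

### 1.2 Purpose of the paper

We show that the observed spectrum is enough for independent centered data, once the multiplier is bounded on one side over the sample space. To our knowledge, no earlier inequality for asymmetric data keeps the Gaussian constants, up to an explicit factor that can be close to one, uniformly in the law, the dimension and the penalty. The inequalities are stated in Section 2 and applied to tagging in Section 3. Section 4 discusses tuning and limitations. Proofs are in the Appendix.

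The proofs use three known ideas. Leave-one-out sums with mean zero appear in Hoeffding (1977) [14], and serve as certificates of validity in [26]. Leave-one-out changes are controlled by leverages in Koren and Levy (2015) [18]. Differentiating the exponential of a value function along a path is in the spirit of Bobkov, Gentil and Ledoux (2001) [8]. The new step is a path along which the derivative of the observed log-determinant absorbs the error, one observation at a time.

## 2 Penalized generalized empirical likelihood in finite samples

### 2.1 A brief overview of the penalized dual likelihood

Let $Z_1,\dots,Z_n$ take values in a known space $\mathcal X$, and let $g(\cdot,\theta):\mathcal X\to\mathbb R^d$ be measurable. Write
$$g_i=g(Z_i,\theta),\qquad \bar g_n=\frac1n\sum_{i=1}^n g_i,\qquad S_n^2=\frac1n\sum_{i=1}^n g_ig_i^\top .$$
For a nonrandom $\rho>0$, the criterion of [16] is
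$$\gamma_n(\theta,\lambda)=\frac1n\sum_{i=1}^n\left(-\lambda^\top g_i-\varphi(\lambda^\top g_i)\right)-\frac\rho2\|\lambda\|^2 .$$
We work under two assumptions.

**A1** The $Z_i$ are independent, and each $g_i$ is integrable with $\mathbb Eg_i=0$. They need not have the same law.

**A2** The function $\varphi:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, and $\varphi(y)=0$ if and only if $y=0$.

The *$\chi^2$ case* is $\varphi(y)=y^2/2$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $S_n^2$. Define the observed weights, effective dimensions and leverages by
$$\omega_j=\frac{\mu_j}{\mu_j+\rho},\qquad \hat d_1=\sum_j\omega_j,\qquad \hat d_2=\sum_j\omega_j^2,\qquad h_i=\frac1n\,g_i^\top(S_n^2+\rho I)^{-1}g_i .$$
Then $0\le h_i<1$ and $\hat d_2\le\hat d_1=\sum_ih_i\le\operatorname{rank}S_n^2$.

### 2.2 The support constraint

By Bahadur and Savage (1956) [3], useful inference on a mean requires some information about values that were not observed. We supply it through a nonrandom constant $c>0$, and set
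$$\Lambda_c(\theta)=\left\{\lambda\in\mathbb R^d:\ \lambda^\top g(z,\theta)\le c\ \text{ for all }z\in\mathcal X\right\},\qquad W_c(\theta)=2n\max_{\lambda\in\Lambda_c(\theta)}\gamma_n(\theta,\lambda).$$
The set $\Lambda_c(\theta)$ is closed and convex, and contains $0$.

In the primal problem, the constraint corresponds to allowing extra mass anywhere in $\mathcal X$ at a price $c$ per unit. For the Kullback divergence, $c=1$ gives the form of empirical likelihood with known support used by Honda and Takemura (2010) [15].

We write $W_\infty$ for the unconstrained statistic of [16]. It equals $W_c$ whenever the unconstrained multiplier lies in $\Lambda_c(\theta)$, which can be checked on the data.

Let $\lambda^*$ be the maximizer defining $W_c$. The divergence enters our bounds only through the observable factor
$$B_n=\max\left\{1,\ \frac{\sum_i(\lambda^{*\top}g_i)^2}{2\sum_i\varphi(\lambda^{*\top}g_i)}\right\},\qquad\text{with }0/0=1 .$$
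It equals $1$ in the $\chi^2$ case. For the Kullback, entropy and Hellinger divergences it is at most $1+\frac23\max_i|\lambda^{*\top}g_i|$ (see Table 1).

### 2.3 A Wilks inequality in any dimension

If the weights $\omega_j\in[0,1]$ are fixed and the $\xi_j$ are independent standard normal variables, then
$$\mathbb E\Big[\exp\Big(\frac t2\sum_j\omega_j\xi_j^2\Big)\prod_j(1-t\omega_j)^{1/2}\Big]=1,\qquad 0\le t<1 .$$
Our main result is the counterpart of this identity for $W_c$, with weights computed from the same sample.

**Theorem 2.1.** *Assume **A1** and **A2**, and let $0<c\le1$. For all $n,d\ge1$, all $\rho>0$ and all $t\in(0,1)$,*
$$\mathbb E\left[\exp\left(\frac{t\,W_c(\theta)}{2\kappa B_n}\right)\prod_{j=1}^d(1-t\omega_j)^{1/2}\right]\le1,\qquad\text{where }\ \kappa=1+\frac{2c}{1-t}. \tag{1}$$

The variables $\lambda^\top g_i$ may have infinite variance.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, the following hold.*

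*(i) $\mathbb E[W_c(\theta)/B_n]\le(1+2c)\,\mathbb E\hat d_1$.*

*(ii) For nonrandom $s,x>0$, we have $\mathbb P(W_c(\theta)>B_nr_n)\le e^{-x}$, where*
$$r_n=\big(1+2c(1+s)\big)\left(\hat d_1+\frac s2\,\hat d_2+\frac{2x}s+2x\right). \tag{2}$$

*(iii) With probability at least $1-e^{-x}$, simultaneously for all $\lambda\in\mathbb R^d$,*
$$-\lambda^\top\bar g_n\le\sqrt{\frac{r_n}n\,\lambda^\top(S_n^2+\rho I)\lambda}\ +\ \frac{r_n}{2cn}\,\sup_{z\in\mathcal X}\lambda^\top g(z,\theta).$$

The infimum over $s$ of the second factor in (2) is $\hat d_1+2\sqrt{\hat d_2x}+2x$. This is the bound of Laurent and Massart (2000) [20] for Gaussian quadratic forms. Part (iii) is an empirical Bernstein inequality over all directions, with no factor $\log n$, $\log d$ or $\log(1/\rho)$.

The next result shows in what sense (1) is sharp.

**Proposition 2.1.** *Consider the $\chi^2$ case with i.i.d. observations satisfying **A1**.*

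*(i) Fix the law, $d$, $\rho$ and $t$, and suppose that $g(\cdot,\theta)$ is bounded. If $c=c_n\to0$ and $\sqrt n\,c_n\to\infty$, then the left-hand side of (1) tends to $1$.*

*(ii) There is a sequence of models $g=f-\theta$, with binary features $f$, $d=n^2$ and $\rho=n^{-3}$, having the following properties. The covariance matrix of $g$ has eigenvalues in $(0,1]$. Both $\hat d_1$ and $\hat d_2$ equal $(1+o_{\mathbb P}(1))\sqrt n$. For every fixed $c>0$,*
$$W_c(\theta)\ge\big(1+2c-o_{\mathbb P}(1)\big)\,\hat d_1,\qquad \liminf_{n\to\infty}\frac{\mathbb EW_c(\theta)}{\mathbb E\hat d_1}\ge1+2c .$$

Part (ii) has three consequences.

- For each $c\in(0,1]$, the constant $1+2c$ in Corollary 2.1(i) is optimal. Hence so is the limit of $\kappa$ as $t\to0$, which is the relevant regime when $\hat d_2$ is large.
- Since $c$ is arbitrary, $W_\infty/\hat d_1\to\infty$ in probability. The constraint therefore cannot be dropped, even for binary features.
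- The ratio $(W_\infty-\hat d_1)/(2\hat d_2)^{1/2}$ tends to $+\infty$ in probability. The normal limit in Theorem 2.2 of [16], read with the factor $n$ used in its proof, thus needs additional hypotheses.

### 2.4 Adapting to the observed leverages

The extremal example is driven by observations whose leverage is close to one. When the leverages are small, the factor $1+2c$ can be avoided, and $c$ may be large.

**Theorem 2.2.** *Assume **A1** and **A2**. For all $n,d\ge1$ and all nonrandom $\rho,c,x>0$ and $\eta\in(0,\frac12]$, we have $\mathbb P(W_c(\theta)>B_n\tilde r_n)\le e^{-x}$, where*
$$\tilde r_n=\frac{\hat d_1}{1-\eta}+\frac{66}\eta\sum_{i=1}^nh_i^2+24c\sum_{i=1}^n\left(h_i-\tfrac14\right)_++266\,(1+c)\left(c+\frac1\eta\right)x .$$

The numerical constants in the last three terms are not optimized. The theorem also reaches the unconstrained statistic. Define the largest possible leverage
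$$\bar h=\frac1n\sup_{z\in\mathcal X}g(z,\theta)^\top(S_n^2+\rho I)^{-1}g(z,\theta).$$

**Corollary 2.2.** *Consider the $\chi^2$ case and a sequence of models satisfying **A1**. Fix $x>0$ and positive sequences $m_n\to\infty$ and $\varepsilon_n\to0$. Take*
$$c=\varepsilon_n^{1/4}m_n^{1/2},\qquad \eta=\min\left\{\tfrac12,\ \max(\varepsilon_n,1/m_n)^{1/4}\right\}.$$
*The test that rejects when $W_c>\tilde r_n$ has level at most $e^{-x}$ for every $n$. Suppose in addition that $\hat d_1/m_n$, $m_n/\hat d_1$ and $\bar h/\varepsilon_n$ are bounded in probability. Then $\tilde r_n/\hat d_1\to1$ in probability, and with probability tending to one the test agrees with the one that rejects when $W_\infty>\tilde r_n$.*

For example, suppose that $\sup_z\|g(z,\theta)\|^2=O(d)$, that $\rho$ is bounded, and that the smallest eigenvalue of $S_n^2$ stays away from zero. Then the corollary covers the whole range $d\to\infty$, $d=o(n)$.

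The leading constant $1$ cannot be lowered. Indeed $W_\infty=\frac1n\sum_{i,j}g_i^\top(S_n^2+\rho I)^{-1}g_j$. For symmetric $g_i$, given their values up to sign, this sum has mean $\hat d_1$ and variance at most $2\hat d_2\le2\hat d_1$.

## 3 Application to POS-Tagging

### 3.1 Feature frequencies

As in [16], an observation $Z=(C,T)$ consists of a context and a tag, and the observations are i.i.d. The feature vector $f(C,T)\in\{0,1\}^d$ has at most $k$ nonzero entries, and $g=f-\theta$. Imposing the constraint for all such binary vectors gives
$$\Lambda_c(\theta)=\Big\{\lambda:\ \max_{|I|\le k}\sum_{j\in I}\lambda_j\le c+\lambda^\top\theta\Big\}.$$
Membership is checked by sorting the coordinates of $\lambda$. Let $K_n$ be the number of distinct features that occur in the sample.

**Proposition 3.1.** *Assume **A2** and let $0<c\le1$. The region $\{\theta:\ W_c(\theta)\le B_n(\theta)r_n(\theta)\}$ contains $\theta^0=\mathbb Ef(C,T)$ with probability at least $1-e^{-x}$. For every $\theta$ and $\rho$, we have $\hat d_2\le\hat d_1\le K_n+1$. If the ordered frequencies satisfy the Zipf bound $\theta^0_{(j)}\le Aj^{-a}$ with $a>1$, then*
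$$\mathbb EK_n\le\frac a{a-1}\,(nA)^{1/a}.$$

Under this Zipf bound, $r_n=O_{\mathbb P}(n^{1/a})$ for fixed $s$ and $x$. This holds however large the dictionary, however small the penalty, and whatever the dependence between the features of one token.

### 3.2 The MaxEnt tagger

Let $p_w(y\mid C)$ be proportional to $\exp(w^\top f(C,y))$, where $y$ ranges over the finite tagset. For $\rho_0>0$, let $w^0$ maximize $\mathbb E\log p_w(T\mid C)-\rho_0\|w\|^2/2$. The first-order condition says that
$$g(Z,w)=f(C,T)-\sum_yp_w(y\mid C)f(C,y)-\rho_0w$$
has mean zero at $w=w^0$.

Hence, for $c\le1$, the region $\{w:\ W_c(w)\le B_n(w)r_n(w)\}$ contains $w^0$ with probability at least $1-e^{-x}$. The MaxEnt model need not be correctly specified.

## 4 Practical implementation

### 4.1 Choice of the parameters

The parameters $(\rho,c,s)$ may be fixed from an independent corpus, taking $s$ close to $2(x/\hat d_2)^{1/2}$.

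They may also be selected on the same data. Fix a countable list of triples with positive weights $\pi_l$ summing to one, and replace $x$ by $x+\log(1/\pi_l)$ for the $l$-th triple. By a union bound, Corollary 2.1(ii) holds for the whole list at once. This covers the estimated penalty of [16] after rounding to a grid.

As a numerical illustration, take $\hat d_1=1000$, $\hat d_2=600$, $x=3$, $c=0.05$ and $s=0.14$. Then (2) gives $r_n\approx1215$, with a guaranteed level below $5\%$ for $W_c/B_n$. The normal threshold of [16] for $W_\infty$ is about $1057$.

### 4.2 Limitations

Our thresholds are of Chernoff type. Coverage is at least nominal, but we do not claim that it converges to the nominal value.

A small $c$ lowers the threshold, but it enlarges the last term in Corollary 2.1(iii). The constraint leaves no information in a direction $\lambda$ for which $\lambda^\top g$ is unbounded above.

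Finally, the observations must be independent. For running text, independent sentences or documents should serve as the units.

## Appendix

### Appendix 1: Reduction to the $\chi^2$ divergence

Put $X_i=-g_i$, $\tau=n\rho$, $S=\sum_iX_iX_i^\top$ and $\Lambda=\Lambda_c(\theta)$. Then $\mathbb EX_i=0$, and $\lambda^\top X_i\ge-c$ for all $\lambda\in\Lambda$. The $\chi^2$ statistic is
$$W=\max_{\lambda\in\Lambda}Q(\lambda),\qquad Q(\lambda)=2\sum_i\lambda^\top X_i-\lambda^\top(S+\tau I)\lambda .$$
For a general $\varphi$, the definition of $B_n\ge1$ gives
$$W_c(\theta)\le2\sum_i\lambda^{*\top}X_i-\frac1{B_n}\lambda^{*\top}(S+\tau I)\lambda^*=B_n\,Q(\lambda^*/B_n)\le B_nW,$$
because $\lambda^*/B_n\in\Lambda$. It therefore suffices to prove both theorems for $W$, with $B_n=1$.

Table 1 bounds $B_n$ in terms of $M_n=\max_i(-\lambda^{*\top}g_i)_+$.

| Divergence | $\varphi(y)$ | Upper bound on $B_n$ |
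|---|---|---|
| $\chi^2$ | $y^2/2$ | $1$ |
| Kullback | $-\log(1-y)-y$, for $y<1$ | $1+\frac23M_n$ |
| Relative entropy | $e^y-1-y$ | $1+\frac23M_n$ |
| Hellinger | $y^2/(2-y)$, for $y<2$ | $1+\frac12M_n$ |

Table 1: The factor $B_n$ for common divergences.

To check the table, note that $\varphi(y)\ge y^2/2$ for $y\ge0$ in each case. For $y=-u\le0$, the Hellinger case is immediate. The Kullback and entropy cases follow from
$$e^{-u}-1+u\ \ge\ u-\log(1+u)\ \ge\ \frac{u^2}{2(1+2u/3)},$$
which is obtained by comparing derivatives.

### Appendix 2: Proofs

Both theorems follow from a bound on an exponential moment of $W$. Intersecting $\Lambda$ with growing balls and using monotone convergence, we may assume in their proofs that $\Lambda$ is compact.

**An interpolation**

Fix $b>0$ and a nonrandom $C^1$ function $q:[0,1]\to(0,1]$. For $\beta\in[0,1]$, define
$$\Phi(\beta)=b\max_{\lambda\in\Lambda}\left\{\sum_{i=1}^n\Big(\beta\,\lambda^\top X_i-\frac{q(\beta)}2(\lambda^\top X_i)^2\Big)-\frac\tau2\|\lambda\|^2\right\}.$$
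Then $\Phi(0)=0$ and $\Phi(1)\ge bW/2$. The maximizer $\hat\lambda$ is unique, hence continuous in $\beta$ and in the data.

A superscript $(i)$ denotes a quantity computed without $X_i$, keeping the same $b$, $q$, $\tau$ and $\Lambda$. Omitting the argument $\beta$, put
$$u_i=\hat\lambda^\top X_i,\qquad v_i=\hat\lambda^{(i)\top}X_i,\qquad \Delta_i=\Phi-\Phi^{(i)},\qquad \ell_i=q\,X_i^\top(qS+\tau I)^{-1}X_i .$$
We have $v_i\ge-c$. Since $q\le1$, we also have $0\le\ell_i\le h_i<1$.

**Lemma 1.** *The difference $u_i-v_i$ lies between $0$ and $\ell_i(\beta/q-v_i)$. Moreover,*
$$b\left(\beta v_i-\frac q2v_i^2\right)\le\Delta_i\le b\beta u_i .$$
*In particular, if $v_i\ge0$, then $u_i\ge0$ and $(u_i-v_i)_+\le\ell_i\beta/q$.*

*Proof.* Let $V=qS+\tau I$, $Y=\beta\sum_jX_j$ and $e=\hat\lambda-\hat\lambda^{(i)}$. The optimality conditions on the convex set $\Lambda$ give
$$(Y-V\hat\lambda)^\top e\ge0,\qquad \big(Y-V\hat\lambda^{(i)}-(\beta-qv_i)X_i\big)^\top e\le0 .$$
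Subtracting, $e^\top Ve\le(\beta-qv_i)(u_i-v_i)$. By the Cauchy–Schwarz inequality,
$$(u_i-v_i)^2\le\frac{\ell_i}q\,e^\top Ve\le\ell_i\left(\frac\beta q-v_i\right)(u_i-v_i),$$
which is the first claim.

The lower bound on $\Delta_i$ follows by evaluating the full criterion at $\hat\lambda^{(i)}$. The upper bound follows by evaluating the reduced criterion at $\hat\lambda$. The last statement holds because $u_i$ lies between $v_i$ and $(1-\ell_i)v_i+\ell_i\beta/q$. ∎

**Lemma 2.** *Let $D(\beta)\ge0$ be a measurable function of the sample, of class $C^1$ in $\beta$, with $D(0)=0$. Let $D^{(i)}(\beta)$ be a function of the same kind that does not involve $X_i$. Put $F=e^{\Phi-D}$, $F^{(i)}=e^{\Phi^{(i)}-D^{(i)}}$ and*
$$T_i=u_i-\frac{q'}2u_i^2-v_i\,\frac{F^{(i)}}F .$$
*If $b\sum_iT_i\le D'$ for all $\beta$ and all samples, then $\mathbb EF(1)\le1$.*

*Proof.* The envelope theorem gives $\Phi'=b\sum_i(u_i-q'u_i^2/2)$. Therefore
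$$F'=b\sum_iv_iF^{(i)}+F\Big(b\sum_iT_i-D'\Big)\le b\sum_iv_iF^{(i)} .$$
Integrating from $F(0)=1$,
$$F(1)\le1+b\sum_iX_i^\top\int_0^1\hat\lambda^{(i)}F^{(i)}\,d\beta .$$
The $i$-th integral is independent of $X_i$. It is bounded, because $\Lambda$ is compact and $F^{(i)}\le\exp(bn/(2\min q))$. Each term of the sum therefore has mean zero. ∎

**Choice of the path**

Fix $t\in(0,1)$ and $c\in(0,1]$. Put $q_0=1-t$ and $b=t/\kappa$. For $\beta\in[0,1]$ and $q\in[q_0,1]$, define
$$G(\beta,q)=e^{bc(\beta+cq/2)},\qquad R(\beta,q)=(\beta+cq)(2G-1)+cq\,G\left(\sqrt{q/q_0}-1\right).$$

**Lemma 3.** *There is an increasing $C^1$ function $q:[0,1]\to[q_0,1]$ such that $q(0)=q_0$ and $q'(\beta)\ge2b\,R(\beta,q(\beta))$ for all $\beta$.*

*Proof.* Let $R_0=R(0,q_0)$ and $R_1=R(1,1)$, and let $G_0,G_1$ be the corresponding values of $G$. We first show that $R_0+R_1\le\kappa$. We use $b\le t/(1+2c)$, together with $e^y-1\le y/(1-y/2)$ for $0\le y<2$.

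Since $c\le1$, we have $\log G_0\le t/6$. Hence $(1-t)(G_0-1)\le t/6$, and
$$R_0=c(1-t)(2G_0-1)\le c-\tfrac23ct .$$

Since $(1+c)(1+c/2)\le1+2c$, we have $\log G_1\le ct/(1+c)\le t/2$. Hence
$$2(1+c)(G_1-1)\le\frac{2ct}{1-t/4}\le\frac{ct}{1-t}\left(2-\frac{3t}2\right).$$
Also $G_1\le e^{t/2}\le(1-t)^{-1/2}$, so that
$$G_1\left((1-t)^{-1/2}-1\right)\le\frac{1-\sqrt{1-t}}{1-t}\le\frac t{1-t}\cdot\frac{1+t}2 .$$
Adding these bounds,
$$R_0+R_1\le1+2c+\frac{ct}{1-t}\left(2-\frac{3t}2+\frac{1+t}2-\frac23(1-t)\right)=1+2c+\frac{ct}{1-t}\left(\frac{11}6-\frac t3\right).$$
This is at most $\kappa=1+2c+2ct/(1-t)$.

Now set
$$q(\beta)=q_0+2bR_0\beta+b(R_1-R_0)\beta^2 .$$
Since $R_1\ge R_0>0$, this function is increasing and convex. Moreover $q(1)\le q_0+b\kappa=1$.

Along this path, the four functions $\beta+cq$, $2G-1$, $G$ and $q(\sqrt{q/q_0}-1)$ are nonnegative, nondecreasing and convex in $\beta$. Their products are then convex, and so is $\beta\mapsto R(\beta,q(\beta))$. This function equals $R_0$ at $0$ and is at most $R_1$ at $1$. It is therefore bounded by $R_0+(R_1-R_0)\beta=q'(\beta)/(2b)$. ∎

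**Proof of Theorem 2.1**

Take $b$ and $q$ as in Lemma 3, and write $G$ and $R$ for their values along the path. Define
$$D(\beta)=\frac12\log\frac{\det(q(\beta)S+\tau I)}{\det(q_0S+\tau I)},$$
and define $D^{(i)}$ in the same way from $S^{(i)}=S-X_iX_i^\top$. Then
$$D'=\frac{q'}{2q}\sum_i\ell_i\ge\frac{bR}q\sum_i\ell_i .$$
To apply Lemma 2, it is thus enough to prove that, for each $i$,
$$T_i\le\ell_iR/q . \tag{3}$$

*Step 1: the change in the determinant.* Let $J=e^{D-D^{(i)}}$, so that $F^{(i)}/F=Je^{-\Delta_i}$. Put
$$a=X_i^\top\big(S^{(i)}+\tfrac\tau qI\big)^{-1}X_i,\qquad a_0=X_i^\top\big(S^{(i)}+\tfrac\tau{q_0}I\big)^{-1}X_i .$$
The rank-one update formulas give $J^2=(1+a)/(1+a_0)$ and $\ell_i=a/(1+a)$. Also $(q_0/q)\,a\le a_0\le a$. Using the convexity of $y\mapsto y^{-1/2}$, we obtain
$$1\le J\le\left(1-\ell_i+\ell_i\frac{q_0}q\right)^{-1/2}\le1+\ell_i\left(\sqrt{q/q_0}-1\right). \tag{4}$$
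We now drop the index $i$.

*Step 2: the case $v\ge0$.* By Lemma 1, $u\ge0$, and since $J\ge1$,
$$vJe^{-\Delta}\ge\min(u,v)\,e^{-b\beta u}\ge\min(u,v)-b\beta u^2 .$$
As $q'/2\ge bR\ge b\beta$, it follows that
$$T\le(u-v)_+\le\ell\beta/q\le\ell R/q .$$

*Step 3: the case $v<0$.* Put $z=-v\in(0,c]$ and $\delta=u-v$. Then
$$T=\delta-\frac{q'}2(z-\delta)^2+z\left(e^{-\Delta}-1\right)+ze^{-\Delta}(J-1).$$
Let $p=(G-1)/c$. By Lemma 1 and the convexity of the exponential,
$$0\le\delta\le\ell\left(\frac\beta q+c\right),\qquad e^{-\Delta}\le e^{bz(\beta+qc/2)}=G^{z/c}\le1+pz\le G .$$
Since $G-1\le G\log G$ and $G\le2G-1$, we also have
$$p\le bG(\beta+cq/2)\le bR\le q'/2 .$$
Combining these bounds with (4),
$$\begin{aligned}
T&\le\delta+p\left(z^2-(z-\delta)^2\right)+cG\ell\left(\sqrt{q/q_0}-1\right)\\
&\le\delta(1+2pc)+cG\ell\left(\sqrt{q/q_0}-1\right)\\
&\le\ell\left[\Big(\frac\beta q+c\Big)(2G-1)+cG\left(\sqrt{q/q_0}-1\right)\right]=\frac{\ell R}q .
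\end{aligned}$$
This proves (3).

*Step 4: conclusion.* Lemma 2 gives $\mathbb Ee^{\Phi(1)-D(1)}\le1$. Since $q(1)\le1$, we have $\Phi(1)\ge tW/(2\kappa)$ and
$$D(1)\le\frac12\sum_j\log\frac{\mu_j+\rho}{(1-t)\mu_j+\rho}=-\frac12\sum_j\log(1-t\omega_j).$$
Inequality (1) follows. ∎

**Proof of Corollary 2.1**

For $\omega\in[0,1]$, the power series of the logarithm gives
$$-\log(1-t\omega)\le t\omega+\frac{t^2\omega^2}{2(1-t)} .$$
For (i), apply Jensen's inequality to (1), divide by $t$, and let $t\to0$. For (ii), apply Markov's inequality to (1) with $t=s/(1+s)$.

For (iii), work on the event $W\le r_n$ given by (ii) in the $\chi^2$ case. Fix $\lambda\ne0$. Put $M=\sup_z\lambda^\top g(z,\theta)$, which is nonnegative by **A1** and may be assumed finite. Put also $\sigma^2=\lambda^\top(S+\tau I)\lambda$.

Define $a>0$ by $1/a=M/c+\sigma/\sqrt{r_n}$. Then $a\lambda\in\Lambda_c(\theta)$, so $Q(a\lambda)\le r_n$. Hence
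$$-n\lambda^\top\bar g_n\le\frac{r_n}{2a}+\frac{a\sigma^2}2\le\frac{r_nM}{2c}+\sigma\sqrt{r_n}.$$
Dividing by $n$ gives the claim. ∎

**Proof of Theorem 2.2**

Take
$$q(\beta)=1-\eta+\eta\beta,\qquad b=\frac1{133(1+c)(c+1/\eta)},\qquad p=b(2+c).$$
For $y\in[0,1]$, define
$$\chi(y)=\frac{33}\eta y^2+12c\left(y-\tfrac14\right)_+,\qquad \psi_\beta(y)=\frac{\beta^2y}{2(1-\eta)}+\beta\chi(y).$$
The function $\psi_\beta$ is nondecreasing, vanishes at $0$, and is Lipschitz with constant $L=1+66/\eta+12c$. The choice of $b$ ensures that
$$bL\le\tfrac12,\qquad b\le p\le\eta/32,\qquad pc\le1 .$$

Let $D=b\sum_j\psi_\beta(h_j)$ and $D^{(i)}=b\sum_{j\ne i}\psi_\beta(h_j^{(i)})$, where $h_j^{(i)}=X_j^\top(S^{(i)}+\tau I)^{-1}X_j$. We have $h_j^{(i)}\ge h_j$ for $j\ne i$, and
$$\sum_{j\ne i}h_j^{(i)}=\operatorname{tr}\big[S^{(i)}(S^{(i)}+\tau I)^{-1}\big]\le\operatorname{tr}\big[S(S+\tau I)^{-1}\big]=\sum_jh_j .$$
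Thus $\sum_{j\ne i}(h_j^{(i)}-h_j)\le h_i$. It follows that $D-D^{(i)}$ is the difference of two numbers in $[0,bLh_i]$, so
$$|D-D^{(i)}|\le h_i/2 .$$

Dropping the index $i$, the hypothesis of Lemma 2 will follow from
$$T\le\frac{\beta h}{1-\eta}+\chi(h). \tag{5}$$
Note that $\ell\beta/q\le\beta h/(1-\eta)\le2h$.

*The case $v\ge0$.* Here $u\ge0$ and $F^{(i)}/F\ge e^{-bu-h/2}$. Hence $vF^{(i)}/F\ge\min(u,v)-bu^2-hu/2$, and
$$T\le\frac{\beta h}{1-\eta}+\frac{hu}2-\frac\eta4u^2\le\frac{\beta h}{1-\eta}+\frac{h^2}{4\eta}.$$
This implies (5).

*The case $v=-z<0$.* By Lemma 1, $\delta=u+z$ satisfies $0\le\delta\le\beta h/(1-\eta)+hz$, and
$$\log\big(F^{(i)}/F\big)\le\frac{pz+h}2\le1 .$$
Since $e^y-1\le2y$ on $[0,1]$,
$$T=\delta-\frac\eta2u^2+z\Big(\frac{F^{(i)}}F-1\Big)\le\frac{\beta h}{1-\eta}+U,\qquad U=2hz+pz^2-\frac\eta2u^2 .$$
If $h>\frac12$, then $U\le3c\le\chi(h)$.

If $h\le\frac12$, then $z=\delta-u\le2h+z/2+|u|$, so $z^2\le32h^2+8u^2$. Therefore
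$$U\le2hz-\frac\eta{32}z^2+2\eta h^2\le\frac{32}\eta h^2+h^2\le\chi(h).$$
This proves (5).

Lemma 2 now gives $\mathbb E\exp\big(bW/2-b\sum_j\psi_1(h_j)\big)\le1$. Since $\tilde r_n=2\sum_j\psi_1(h_j)+2x/b$, Markov's inequality completes the proof. ∎

**Proof of Corollary 2.2**

The level is given by Theorem 2.2. Since $h_i\le\bar h$, we have $\eta^{-1}\sum_ih_i^2\le\eta^{-1}\bar h\,\hat d_1=o_{\mathbb P}(\hat d_1)$, and all the $h_i$ are below $\frac14$ with probability tending to one. Also $\eta\to0$ and
$$(1+c)(c+1/\eta)\le(c+1/\eta)^2=o(m_n).$$
Hence $\tilde r_n/\hat d_1\to1$ in probability. Moreover $\bar h\,\tilde r_n=O_{\mathbb P}(\varepsilon_nm_n)=o_{\mathbb P}(c^2)$.

Suppose that $\bar h\,\tilde r_n<c^2$ and $W_\infty>\tilde r_n$. Choose $r\in(\tilde r_n,W_\infty]$ with $\bar hr\le c^2$. Let $\lambda$ be the unconstrained maximizer of $Q$, multiplied by $a=(r/W_\infty)^{1/2}\le1$. Then $\lambda^\top(S+\tau I)\lambda=r$, so $\lambda\in\Lambda_c(\theta)$ by the Cauchy–Schwarz inequality. Thus
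$$W_c\ge Q(\lambda)=(2a-a^2)W_\infty\ge r>\tilde r_n .$$
The converse implication follows from $W_c\le W_\infty$. ∎

**Proof of Proposition 2.1**

(i) The unconstrained multiplier $-(S_n^2+\rho I)^{-1}\bar g_n$ is $O_{\mathbb P}(n^{-1/2})$. It therefore lies in $\Lambda_{c_n}(\theta)$ with probability tending to one. The weights $\omega_j$ converge to their population values $\omega_j^0$, and $W_{c_n}$ converges in law to $\sum_j\omega_j^0\xi_j^2$. Since $\kappa\to1$, Fatou's lemma shows that the lower limit of the left-hand side of (1) is at least $1$. Theorem 2.1 gives the upper bound.

(ii) Let $\mathcal X=\{0,1,\dots,d\}$ with $d=n^2$, and put $\pi=n^{-1/2}$. For $1\le j\le d$, set
$$f_j(z)=\mathbf 1_{\{z=j\}},\qquad \mathbb P(Z=j)=\theta_j=\pi/d .$$
The covariance matrix has eigenvalues $\pi/d$ and $\pi(1-\pi)/d$. With $\rho=n^{-3}$, we have $\tau=1/d$.

The number $N$ of nonzero observations is binomial with mean $\sqrt n$, so $N=(1+o_{\mathbb P}(1))\sqrt n$. The expected number of ties among them is at most $1/n$. We work on the event that there is no tie.

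The rank of $S$ is at most $N+1$. If $w$ is supported on the observed coordinates and has zero sum, then $w^\top Sw=\|w\|^2$. So at least $N-1$ of the weights $\omega_j$ are at least $1/(1+\tau)$. This proves the statement on $\hat d_1$ and $\hat d_2$.

Define a function $u$ on $\mathcal X$ by $u=1$ at the observed nonzero values, $u=-c$ at the other nonzero values, and
$$u(0)=\frac\pi{1-\pi}\left(c-(1+c)\frac Nd\right)=c\pi\,(1+o(1)).$$
This function has mean zero under the law of $Z$. Consequently, the vector with coordinates $\lambda_j=u(0)-u(j)$ satisfies $-\lambda^\top g(z,\theta)=u(z)$ for every $z$.

For large $n$ we have $0\le u(0)\le1$, so $\lambda\in\Lambda_c(\theta)$ and $\tau\|\lambda\|^2\le(1+c)^2$. Therefore
$$W_c\ge N+(n-N)\big(2u(0)-u(0)^2\big)-(1+c)^2=(1+2c+o_{\mathbb P}(1))\sqrt n .$$
The statement on expectations follows from Fatou's lemma and $\mathbb E\hat d_1\le\sqrt n+1$. ∎

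In this example the term $1$ comes from the features seen once. The term $2c$ comes from the unseen features, whose total mass is about $N/n$, as in Good (1953) [12].

**Proof of Proposition 3.1**

The coverage statement is Corollary 2.1(ii). Every $g_i$ lies in the span of $\theta$ and of the $K_n$ coordinate vectors of the observed features, so $\operatorname{rank}S_n^2\le K_n+1$. Finally,
$$\mathbb EK_n\le\sum_j\min(1,n\theta_j^0)\le\int_0^\infty\min(1,nAy^{-a})\,dy=\frac a{a-1}(nA)^{1/a}.\qquad∎$$
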